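# Semiparametric inference for contagion in Cox models with unrestricted group hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been known since the 1940s that events which cause further events can be mistaken for events which share an unobserved cause. In a Cox model where every group has its own unknown baseline hazard, the confusion appears to be complete. An effect of earlier failures that is shared by all survivors cancels from the partial likelihood, and fiducial inversion leaves it unrestricted. We show that it can nevertheless be estimated at the root-$n$ rate from $n$ independent groups of a fixed size, at least three. The baseline hazards must be exogenous, but they may vary arbitrarily over time and across groups, and may depend on the covariates and on the censoring time of the group. Suppose that the covariates are bounded, the partial likelihood information is nonsingular, and risk scores vary within groups. Then the hazard ratio due to each failure after the first is identified. It has an explicit asymptotically normal estimator, and finite-sample confidence sets of diameter $O_P(n^{-1/2})$. If the scores do not vary, or if the first failure has its own free coefficient, the corresponding effects admit no informative lower confidence bound. The main idea is that the identity of the subject who fails is an instrumental variable. Additive contagion, and contagion that depends on who has failed, are also treated.

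**keywords:** Contagion, Cox model, Fiducial inference, Fixed effects, Instrumental variable, Partial likelihood, Semiparametric model

## 1 Introduction

Cox (1972, 1975) argued that, when the baseline hazard is arbitrary, inference on regression coefficients should rest on who fails rather than on when. For one large sample with fixed covariates, efficiency theory supports this view (Efron, 1977; Begun et al., 1983). Cui, Hannig and Edlefsen (2024) gave it a new basis in generalized fiducial inference (Hannig et al., 2016). They generate the data by alternately drawing a failure time and the subject who fails. The equations for the times can always be solved for the baseline hazard, so only the draws of subjects constrain the coefficients. This suggests a general principle for semiparametric inference: a part of the data that the nuisance parameter can always reproduce says nothing about the parameter of interest.

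The principle matters most for a classical problem. Failures cluster in families, households and markets. One failure may raise the hazard of the others, or all members may be exposed to the same unobserved conditions. Feller (1943) pointed out that these explanations can give the same distribution. The difficulty recurs in accident statistics (Bates and Neyman, 1952), labor economics (Heckman and Borjas, 1980), social interactions (Manski, 1993; Shalizi and Thomas, 2011) and corporate defaults (Azizpour et al., 2018).

The standard protection against shared conditions is to give each group its own baseline hazard and use the stratified partial likelihood (Holt and Prentice, 1974; Chamberlain, 1985; Ridder and Tunalı, 1999). But the number of earlier failures is the same for everyone in a risk set, so its coefficient is removed along with the baseline hazard. Indeed, any rise in risk after a failure can be reproduced by a baseline hazard that happened to rise at that moment.

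Earlier identification results restrict the shared conditions. Kvam and Peña (2005) estimate the coefficients studied here when all groups have the same baseline hazard. In their single-spell analysis, Abbring and van den Berg (2003) allow unobserved heterogeneity that is constant in time and independent of the covariates. Their multi-spell analysis compares spells whose treatment histories differ. Cai et al. (2021) identify contagion effects by adjusting for measured covariates.

In this paper we show that the shared conditions need no model at all, provided that they are not themselves caused by the failures. The idea is simple. Take a high-risk and a low-risk member of a group, and suppose that one of them has just failed. Under proportional hazards, which one failed is decided by a coin toss that is independent of the baseline hazard. If the survivor is the high-risk member, the second failure of the pair tends to come sooner. The other members of the group feel the coin toss only through that second failure. The draws that make up the partial likelihood are therefore instruments for the very effect that the partial likelihood removes.

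This leads to a dichotomy for groups of fixed size with bounded covariates, a common censoring time within each group, and nonsingular partial likelihood information. If risk scores vary within groups, the effect of each failure after the first is a ratio of two observable expectations and is estimable at the root-$n$ rate (Theorem 3.1). If they do not vary, every valid confidence set is unbounded below with high probability. The same is always true of a free coefficient for the first failure (Theorem 3.2). To our knowledge, this is the first point identification of a contagion effect common to all survivors under unrestricted, time-varying, group-specific baseline hazards. It does not contradict the theorems of Cui et al. (2024), which concern a single baseline hazard. It does show that the principle above can fail completely.

Our estimating functions have mean zero for every baseline hazard, so they are an instance of functional differencing (Bonhomme, 2012). Zhang (2026) observes in a panel model that such functions can recover identification lost in an invariance reduction. Barsotti et al. (2014) use a different algebraic relation to identify a Markov chain observed at unknown, independent and identically distributed time gaps.

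Section 2 introduces the model, the basic identity and the estimator. Section 3 states the main theorems, and Section 4 works through an example. Section 5 treats two further models, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2 Methodology

### 2.1 The stratified Cox model revisited

We observe $n$ independent and identically distributed groups of $m$ subjects, and describe one of them. Subject $i$ has covariates $X_i\in\mathbb R^p$ and risk score $\theta_i=\exp(\beta^\top X_i)$. Throughout, $\|X_i\|_\infty\le M$ for a known $M$. Let $T_{(1)}<T_{(2)}<\cdots$ be the failure times, $J_1,J_2,\ldots$ the subjects who fail, and $N(t)$ the number of failures by time $t$. While at risk, subject $i$ has hazard
$$
\theta_i\,\lambda_{N(t-)}(t). \tag{1}
$$
Here $\lambda_k(t)=\lambda_k(t;T_{(1)},\ldots,T_{(k)})$ is the baseline hazard after $k$ failures. It is nonnegative, measurable and locally integrable in $t$. The group is followed until a time $C\in[0,\infty]$. We observe $X=(X_1,\ldots,X_m)$, $C$, and the pairs $(T_{(k)},J_k)$ for the failures that occur by time $C$.

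We call $\nu=(X,C,\lambda_0,\ldots,\lambda_{m-1})$ the environment of the group. Our main model is the special case
$$
\lambda_k(t)=\lambda_0(t)\exp(\gamma_1+\cdots+\gamma_k). \tag{2}
$$
Thus $\gamma_k$ is the Cox coefficient of the time-varying covariate $I\{N(t-)\ge k\}$. The parameter is $(\beta,\gamma,Q)$, where $Q$ is an arbitrary joint law of $(X,C,\lambda_0)$. We write $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$.

Let $\mathcal R_k$ be the set of survivors after $k$ failures, and let $S_k=\sum_{j\in\mathcal R_k}\theta_j$. The partial likelihood of a group is the product of $\theta_{J_k}/S_{k-1}$ over its observed failures. It does not involve $\gamma$. We denote its score by $U(\beta)$ and its information by $\mathcal I=-E\,\partial_\beta U(\beta)$.

### 2.2 A data generating perspective and fiducial inversion

We define the model by the sequential algorithm of Cui et al. (2024). First draw the environment $\nu$, and set $T_{(0)}=0$ and $\mathcal R_0=\{1,\ldots,m\}$. For $k=0,\ldots,m-1$, draw an independent standard exponential variable $E_k$ and put
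$$
T_{(k+1)}=\inf\Big\{t\ge T_{(k)}:\ S_k\int_{T_{(k)}}^t\lambda_k(s)\,ds\ge E_k\Big\}.
$$
If this time is infinite, stop. Otherwise, use a new independent uniform variable to choose $J_{k+1}=i$ with probability $\theta_i/S_k$, $i\in\mathcal R_k$. Drawing $\nu$ first is our exogeneity assumption.

Fiducial inversion fixes the data and the auxiliary exponential and uniform variables. It then collects all values of $\beta$, $\gamma$ and the $n$ baseline hazards for which the algorithm returns the data.

**Proposition 2.1.** *In model (2), fix the data, $\beta$, $\gamma$ and the $n$ baseline hazards. For every $\gamma'$ there are baseline hazards that give the same likelihood, and that return the data from the same auxiliary variables. Hence every nonempty fiducial inverse image contains all values of $\gamma$.*

The new baseline hazards depend on the observed failure times, whereas the true ones are drawn before those times. The inversion does not use this distinction. The next result does.

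### 2.3 The order of failures as an instrument

Fix $k$ with $2\le k\le m-1$, put $\tau=T_{(k-1)}$, and work on the event $\tau<\infty$. Let $\mathcal F$ be generated by $\nu$, $T_{(1)},\ldots,T_{(k-1)}$ and $J_1,\ldots,J_{k-2}$. It records the time of the $(k-1)$-th failure but not who failed. Let $c\ge\tau$ be a finite $\mathcal F$-measurable time.

For distinct $i,j\in\mathcal R_{k-2}$, call the other members of $\mathcal R_{k-2}$ the bystanders. Their total score is $R_{ij}=S_{k-2}-\theta_i-\theta_j>0$. Define the indicators
$$
I_i=I\{J_{k-1}=i,\ N(c)=k-1\},\qquad I_{ij}=I\{J_{k-1}=i,\ J_k=j,\ N(c)=k\}.
$$
For $\tau\le s\le c$, let $a(s)=\int_\tau^s\lambda_{k-1}(t)\,dt$ and
$$
G_{ij}(s)=\exp\Big\{-R_{ij}\,a(s)-R_{ij}\int_s^c\lambda_k(t;T_{(1)},\ldots,T_{(k-1)},s)\,dt\Big\},
$$
$$
w_{ij}(s)=\frac{\theta_i\theta_j(\theta_i-\theta_j)}{S_0^2\,S_{k-2}}\Big\{e^{-\theta_ja(s)}-e^{-\theta_ia(s)}\Big\}.
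$$
One can read $G_{ij}(s)$ as the probability that the bystanders survive to $c$ if the second member of the pair is made to fail at $s$. The weight $w_{ij}(s)$ is nonnegative. It is positive exactly when $\theta_i\ne\theta_j$ and $a(s)>0$.

Given $\mathcal F$-measurable bounded functions $\varphi_{ij}=\varphi_{ji}$ on $[\tau,c]$, put
$$
Z_c(\varphi)=\frac1{S_0^2}\sum_{i\ne j}(\theta_i-\theta_j)\,\theta_j\,(I_i+I_{ij})\,\varphi_{ij}(T_{(k)}\wedge c),
\qquad
B_c=\frac1{S_0^2}\sum_{i\ne j}(\theta_i-\theta_j)\,R_{ij}\,I_{ij}.
$$
The sums run over ordered pairs in $\mathcal R_{k-2}$.

**Theorem 2.1 (Instrumental identity).** *In model (1), suppose that each product $\varphi_{ij}G_{ij}$ is absolutely continuous. Then*
$$
E\{Z_c(\varphi)\mid\mathcal F\}=\sum_{i<j}\int_\tau^c w_{ij}(s)\,(\varphi_{ij}G_{ij})'(s)\,ds, \tag{3}
$$
$$
E(B_c\mid\mathcal F)=\sum_{i<j}\int_\tau^c w_{ij}(s)\,R_{ij}\,G_{ij}(s)\,\lambda_{k-1}(s)\,ds. \tag{4}
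$$

If $\lambda_k$ does not depend on its last argument $T_{(k)}$, then
$$
G_{ij}'(s)=R_{ij}\,G_{ij}(s)\,\{\lambda_k(s)-\lambda_{k-1}(s)\}. \tag{5}
$$
So in model (2), the right side of (3) with $\varphi=1$ is exactly $e^{\gamma_k}-1$ times the right side of (4), whatever the baseline hazard.

### 2.4 An explicit estimator

Fix a probability measure $\mu$ with a positive density on $(0,\infty)$. Let $L_l=\mu\{t\le C:N(t)=l\}$ and $\theta_{(l)}=\theta_{J_l}$. Integrating $Z_c(1)$ and $B_c$ over $\tau\le c\le C$ with respect to $\mu$ gives
$$
A(\beta)=\frac1{S_0^2}\Big\{L_{k-1}\sum_{j\in\mathcal R_{k-1}}\theta_j\big(\theta_{(k-1)}-\theta_j\big)+L_k\,\theta_{(k)}\big(\theta_{(k-1)}-\theta_{(k)}\big)\Big\},
$$
$$
B(\beta)=\frac1{S_0^2}\,L_k\,S_k\big(\theta_{(k-1)}-\theta_{(k)}\big).
$$
A term with $L_l=0$ is read as zero, so both quantities can be computed from the data for any trial value of $\beta$. Write $\rho=e^{\gamma_k}$ and
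$$
\psi(\beta,\rho)=A(\beta)-(\rho-1)B(\beta).
$$
By (3)–(5), in model (2),
$$
E\{\psi(\beta,\rho)\mid\nu\}=0,\qquad E\{B(\beta)\mid\nu\}\ge0 \tag{6}
$$
for every environment. The inequality matters as much as the equality, because it prevents the contributions of different groups from cancelling. Let $\mathbb P_n$ denote the average over groups.

**Algorithm 1: Estimating the hazard ratio due to the $k$-th failure**

1. Compute the stratified partial likelihood estimator $\hat\beta$, and $\hat{\mathcal I}=-\mathbb P_n\partial_\beta U(\hat\beta)$.
2. Set $\hat\rho=1+\mathbb P_nA(\hat\beta)/\mathbb P_nB(\hat\beta)$.
3. With $\hat d=\mathbb P_n\partial_\beta\psi(\hat\beta,\hat\rho)$, set
$$
\hat\sigma^2=\mathbb P_n\{\psi(\hat\beta,\hat\rho)+\hat d^\top\hat{\mathcal I}^{-1}U(\hat\beta)\}^2\big/\{\mathbb P_nB(\hat\beta)\}^2 .
$$
4. Return $\hat\rho$ and the interval $\hat\rho\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$.

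We also define a conservative confidence set. Put $\delta_n=[2n^{-1}\log\{2(p+1)/\alpha\}]^{1/2}$. Let $\mathcal C_n$ consist of all $r>0$ for which some $b\in\mathbb R^p$ satisfies
$$
\|\mathbb P_nU(b)\|_\infty\le2mM\delta_n,\qquad|\mathbb P_n\psi(b,r)|\le(1+r)\delta_n. \tag{7}
$$

## 3 Theory

### 3.1 Identification and root-$n$ inference

We use two conditions.

[1] The matrix $\mathcal I$ is positive definite.

[2] With positive probability, $\Lambda_0(C)>0$ and the scores $\theta_1,\ldots,\theta_m$ are not all equal.

Condition [1] is the usual requirement for estimating $\beta$ by stratified partial likelihood. Condition [2] says that the instrument is relevant. Neither imposes smoothness, moment bounds or independence from $(X,C)$ on the baseline hazards.

**Theorem 3.1.** *Consider model (2) with $2\le k\le m-1$ and $\rho=e^{\gamma_k}$. For every $n$ and every $(\beta,\gamma,Q)$, we have $P(\rho\in\mathcal C_n)\ge1-\alpha$. Under Conditions [1] and [2], the following also hold.*

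*(i) We have $EB(\beta)>0$ and $\rho=1+EA(\beta)/EB(\beta)$. Every parameter value that gives the same law of the data has the same $\beta$ and the same $\gamma_k$.*

*(ii) With $d=E\,\partial_\beta\psi(\beta,\rho)$,*
$$
\sqrt n(\hat\rho-\rho)\to N(0,\sigma^2)\quad\text{in distribution},\qquad
\sigma^2=\frac{E\{\psi(\beta,\rho)+d^\top\mathcal I^{-1}U(\beta)\}^2}{\{EB(\beta)\}^2}.
$$
*Moreover $0<\sigma<\infty$ and $\hat\sigma\to\sigma$ in probability. Hence the interval of Algorithm 1 has limiting coverage $1-\alpha$.*

*(iii) We have $\sup_{r\in\mathcal C_n}|r-\rho|=O_P(n^{-1/2})$, where an empty supremum is zero.*

In particular, consider the familiar specification $\lambda_0(t)\exp\{\beta^\top X_i+\gamma N(t-)\}$ with $m\ge3$. Under [1] and [2], its single contagion coefficient is estimable at the root-$n$ rate.

The estimator keeps a causal meaning when the effect varies across groups and over time. The next result is analogous to the weighted-average interpretation of instrumental variables in Imbens and Angrist (1994).

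**Corollary 3.1 (Varying effects).** *In model (1), suppose that $\lambda_k(t)=r(t)\lambda_{k-1}(t)$, where the function $r\ge0$ is an arbitrary part of the environment. Assume [1] and $EB(\beta)>0$. Then $\sqrt n(\hat\rho-\bar\rho)$ has a centered normal limit, where*
$$
\bar\rho=\frac{E\int\omega(s)\,r(s)\,ds}{E\int\omega(s)\,ds}
$$
*and $\omega$ is the nonnegative random weight in (B.2).*

### 3.2 The restrictions are necessary

Theorem 3.1 excludes $k=1$ and requires Condition [2]. No method can avoid either restriction.

**Theorem 3.2.** *Consider model (2) with $m\ge2$, and fix $(\beta,\gamma,Q)$.*

*(i) For every $\gamma_1'<\gamma_1$ there is a $Q'$ such that $(\beta,(\gamma_1',\gamma_2,\ldots,\gamma_{m-1}),Q')$ gives exactly the same law of the data.*

*(ii) Suppose that Condition [2] fails. Then the law of the data is a limit in total variation of laws in the model with the same $\beta$ and with coefficients $\gamma_l+2\log\epsilon$, $1\le l\le m-1$, as $\epsilon\downarrow0$.*

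*(iii) Let $\ell_n$ be a lower confidence bound for $\gamma_k$ with coverage at least $1-\alpha$ throughout the model. If $k=1$, or if Condition [2] fails at the fixed parameter, then $P(\ell_n=-\infty)\ge1-\alpha$ at that parameter.*

**Remark 1.** For pairs, $\gamma_1$ is the only contagion coefficient. Positive contagion therefore cannot be established from pairs in this model, and three is the smallest useful group size.

**Remark 2.** Under [1] and [2], Proposition 2.1 and Theorem 3.1 apply together. The same Cox coefficient is unrestricted by the fiducial inversion for every sample, and yet it has valid confidence sets that shrink at the parametric rate.

## 4 A numerical illustration

Take $m=3$, $k=2$, scores $(4,1,2)$ and $\gamma_1=0$. Consider the pair $\{1,2\}$, with subject 3 as the bystander. Let $P_1,P_2,P_{12},P_{21}$ be the probabilities that the ordered list of failures by a fixed time $c$ is the one in the subscript. The contribution of this pair to Theorem 2.1 gives
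$$
(P_1+P_{12})-4(P_2+P_{21})=(\rho-1)\cdot2(P_{12}-P_{21}). \tag{8}
$$
Table 1 gives exact values for two baseline hazards. The ratio of the last two columns is $\rho-1$ in every row. It remains so under any mixture of rows with the same $\rho$.

**Table 1.** Exact probabilities, multiplied by $\exp\{7\Lambda_0(c)\}$.

| $\rho$ | $\Lambda_0(c)$ | $P_1$ | $P_2$ | $P_{12}$ | $P_{21}$ | Left side of (8) | $2(P_{12}-P_{21})$ |
|---|---|---|---|---|---|---|---|
| 1 | $\log2$ | 15 | 1 | 49/5 | 26/5 | 0 | 46/5 |
| 1 | $\log3$ | 80 | 2 | 568/5 | 232/5 | 0 | 672/5 |
| 2 | $\log2$ | 15 | 1 | 17/3 | 8/3 | 6 | 6 |
| 2 | $\log3$ | 80 | 2 | 136/3 | 40/3 | 64 | 64 |

The information in a single contrast is modest. In the first row, with known scores, the estimator of $\rho$ based on (8) alone has asymptotic standard error about $13.7/\sqrt n$. This suggests that the method is best suited to registries and other large collections of groups.

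## 5 Extension to other semiparametric models

### 5.1 Additive contagion

In epidemic and self-exciting models (Hawkes, 1971), a failure adds to the hazard, and its effect may fade. Consider model (1) with
$$
\lambda_k(t)=\lambda_0(t)+\sum_{l\le k}\phi(t-T_{(l)}), \tag{9}
$$
where the bounded kernel $\phi\ge0$ is common to all groups. The law of $(X,C,\lambda_0)$ is again arbitrary. For a fixed $x_0>0$, we replace [2] by the following condition.

[2'] With positive probability, $C>x_0$, $\lambda_0>0$ almost everywhere, and the scores are not all equal.

Take $k=2$ in Section 2.3. For a bounded trial kernel $\tilde\phi$ and $0<x\le x_0$, put $c=\tau+x$ and
$$
\Psi_x(\beta,\tilde\phi)=I\{\tau<\infty,\ c\le C\}\,Z_c(\varphi),\qquad
\varphi_{ij}(s)=\exp\Big\{R_{ij}\int_0^{c-s}\tilde\phi(y)\,dy\Big\}.
$$
The factor $\varphi_{ij}$ undoes the hypothesized effect on the survival of the bystanders. This device comes from structural cumulative survival models (Martinussen et al., 2017).

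Call a class of kernels *piecewise comparable* if, for any two members, $(0,x_0)$ splits into finitely many intervals in whose interiors their difference has constant sign (positive, negative or zero). Piecewise polynomials form such a class, as do finite sums of exponentials.

**Theorem 5.1.** *Consider model (9) with $m\ge3$, under Conditions [1] and [2'].*

*(i) Within any piecewise comparable class, $\phi$ is identified almost everywhere on $(0,x_0)$.*

*(ii) Suppose that $\phi=\eta\phi_0$, where $\phi_0\ge0$ is known and bounded, and $\int_0^{x_0}\phi_0>0$. Let $\hat\eta$ minimize $|\mathbb P_n\Psi_{x_0}(\hat\beta,\tilde\eta\phi_0)|$ over a compact interval with $\eta$ in its interior. Then $\sqrt n(\hat\eta-\eta)$ has a centered normal limit.*

### 5.2 Contagion that depends on who has failed

In model (1), the effect of a failure does not depend on who failed. This can be dropped when the effects are constant in time. Let $D(t)$ be the set of subjects who have failed by time $t$, and give each survivor $i$ the hazard
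$$
\lambda_0(t)\,q_i\{D(t-),X\}. \tag{10}
$$
The functions $q_i$ are positive and otherwise unknown. The environment $(X,C,\lambda_0)$ is drawn first, as before.

Write $W(D,x)=\sum_{i\notin D}q_i(D,x)$, and call $|D|$ the level of $D$. Let $k_0(x)$ be the first level in $\{1,\ldots,m-1\}$ on which $W(\cdot,x)$ is not constant. If there is none, set $k_0(x)=m-1$. We restrict this model by a condition near time zero.

[3] There is a deterministic function $h$ with $h(0+)=0$ such that, almost surely, $\Lambda_0\le h$ on a fixed neighborhood of zero. For almost every $x$, $P\{\Lambda_0(t)>0,\ C\ge t\mid X=x\}>0$ for all small $t>0$.

The condition holds, for example, if $C>0$ and the baseline hazards are positive and uniformly bounded near zero.

**Theorem 5.2.** *Consider model (10), restricted by Condition [3].*

*(i) For almost every $x$, the law of the data determines $k_0(x)$ and all ratios $q_i(D,x)/q_j(D',x)$ with $|D|,|D'|\ge k_0(x)$.*

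*(ii) The law of the data is a limit in total variation, as $\epsilon\downarrow0$, of laws in the model whose rates on each level $k<k_0(x)$ are multiplied by $\epsilon^{-2\{k_0(x)-k\}}$ and whose other rates are unchanged.*

Thus, once the total rate depends on who has failed, all later dynamics are identified up to the scale of the baseline hazard. No functional form is needed.

## 6 Discussion

In a stratified Cox model, a coefficient that cancels from the partial likelihood can still be estimated at the parametric rate. The freedom to fit the failure times with a nuisance parameter does not make those times uninformative, because the nuisance parameter is fixed before they are drawn.

The method rests on substantive assumptions. Hazards must be proportional within groups, with no unobserved differences in risk between members of the same group. Censoring must be exogenous and must apply to the whole group. If members have different known censoring times, the smallest can be used.

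We have not proved that the estimator is efficient, and other weights may improve it. The information bound for $\gamma$ remains open. So does the construction of a fiducial distribution that uses the exogeneity of the baseline hazards.

## Appendix

### A Proofs of Proposition 2.1 and Theorem 2.1

*Proof of Proposition 2.1.* In each group, regard the observed path $N$ on $[0,C]$ as a fixed function, and put
$$
\lambda_0'(t)=\lambda_0(t)\exp\Big\{\sum_{l\le N(t-)}(\gamma_l-\gamma_l')\Big\},\qquad t\le C.
$$
The two parameter values give the same $\lambda_k$ on $(T_{(k)},T_{(k+1)}\wedge C]$. The likelihood, and each step of the algorithm up to time $C$, use $\lambda_k$ only on that interval. ∎

*Proof of Theorem 2.1.* Given $\mathcal F$, the event $J_{k-1}=i$ has probability $\theta_i/S_{k-2}$. On this event the total hazard is $(\theta_j+R_{ij})\lambda_{k-1}$ until the next failure. If subject $j$ fails next, the total hazard becomes $R_{ij}\lambda_k$. Dropping the subscripts of $\varphi$ and $G$, we obtain
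$$
E(I_i\mid\mathcal F)=\frac{\theta_i}{S_{k-2}}\,e^{-\theta_ja(c)}G(c),
$$
$$
E\{I_{ij}\varphi(T_{(k)})\mid\mathcal F\}=\frac{\theta_i}{S_{k-2}}\int_\tau^c\varphi(s)G(s)\,\theta_j\lambda_{k-1}(s)\,e^{-\theta_ja(s)}\,ds. \tag{A.1}
$$
The function $\theta_j\lambda_{k-1}e^{-\theta_ja}$ is the derivative of $-e^{-\theta_ja}$. Integration by parts therefore gives
$$
E\{(I_i+I_{ij})\varphi(T_{(k)}\wedge c)\mid\mathcal F\}
=\frac{\theta_i}{S_{k-2}}\Big\{\varphi(\tau)G(\tau)+\int_\tau^ce^{-\theta_ja(s)}(\varphi G)'(s)\,ds\Big\}.
$$
Multiply by $(\theta_i-\theta_j)\theta_j/S_0^2$, and add the same expression with $i$ and $j$ exchanged. Since $\varphi$ and $G$ are symmetric in the pair, the terms at $\tau$ cancel. What remains is $\int_\tau^c w_{ij}(\varphi G)'\,ds$. Summing over pairs proves (3).

Formula (A.1) does not require absolute continuity. Take $\varphi=1$ there, multiply by $(\theta_i-\theta_j)R_{ij}/S_0^2$, and sum in the same way. This proves (4). ∎

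### B Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* **Coverage.** Whether the $l$-th failure is observed is decided before $J_l$ is drawn. Hence $E\{U(\beta)\mid\nu\}=0$. Also $\|U(b)\|_\infty\le2mM$ for every $b$.

We have $L_{k-1}+L_k\le1$, $\theta_{(k)}+S_k\le S_0$ and $|\theta_i-\theta_j|\le S_0$. So $|A+B|\le1$ and $|B|\le1$, and therefore $|\psi(b,r)|\le1+r$.

Hoeffding's (1963) inequality states that an average of $n$ independent centered variables bounded by $K$ exceeds $K\delta$ in absolute value with probability at most $2e^{-n\delta^2/2}$. Apply it to the $p$ coordinates of $U(\beta)$ and, using (6), to $\psi(\beta,\rho)$. It shows that (7) holds at $(\beta,\rho)$ with probability at least $1-\alpha$.

**Part (i).** Take an environment with $\Lambda_0(C)>0$ and $\theta_i\ne\theta_j$. On the time scale $\Lambda_0$, the gaps between failures are exponential given the order of failures. So, with positive probability, $i,j\in\mathcal R_{k-2}$ and $\Lambda_0(\tau)<\Lambda_0(C)$. On that event, continuity gives $a(c)>0$ for all $c$ in a nonempty open subinterval of $(\tau,C)$. For such $c$, the $(i,j)$ term of (4) is positive, and all other terms are nonnegative. Condition [2] thus gives $EB(\beta)>0$. The formula for $\rho$ follows from (6).

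The expected log partial likelihood is concave. Its gradient vanishes at $\beta$, and by [1] its Hessian is negative definite there. So $\beta$ is its only stationary point. If $(\beta',\gamma',Q')$ gives the same law, then $EU(\beta')=0$, and hence $\beta'=\beta$. Applying (6) to that parameter gives $EA(\beta)=(e^{\gamma_k'}-1)EB(\beta)$. Therefore $\gamma_k'=\gamma_k$.

**Part (ii).** The functions $U(b)$, $A(b)$ and $B(b)$ have uniformly bounded first and second derivatives in $b$. Hence their averages, and the averages of their first derivatives, converge uniformly near $\beta$. Concavity and [1] imply that $\hat\beta$ exists with probability tending to one and is consistent. Taylor expansion then gives
$$
\hat\beta-\beta=\mathcal I^{-1}\mathbb P_nU(\beta)+o_P(n^{-1/2}).
$$
By definition, $\hat\rho-\rho=\mathbb P_n\psi(\hat\beta,\rho)/\mathbb P_nB(\hat\beta)$. A second expansion yields
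$$
\hat\rho-\rho=\frac{\mathbb P_n\{\psi(\beta,\rho)+d^\top\mathcal I^{-1}U(\beta)\}}{EB(\beta)}+o_P(n^{-1/2}). \tag{B.1}
$$
The summands are bounded and centered, so the central limit theorem applies. The same derivative bounds give $\hat\sigma\to\sigma$ in probability.

It remains to show that $\sigma>0$. The coefficient of $L_k$ in $\psi$ is
$$
S_0^{-2}\big(\theta_{(k-1)}-\theta_{(k)}\big)\big\{\theta_{(k)}-(\rho-1)S_k\big\}.
$$
Take an environment as in part (i), and an ordering of all subjects with $i$ and $j$ in positions $k-1$ and $k$. Exchanging these two subjects changes $\theta_{(k)}$ but not $S_k$. So the coefficient is nonzero for at least one of the two orderings.

With positive probability, all $m$ failures are observed in that order, and $U(\beta)$ is constant on this event. Given also $T_{(1)},\ldots,T_{(k)}$, the variable $L_{k-1}$ is fixed, while $L_k=\mu[T_{(k)},T_{(k+1)})$ has no atoms. Thus $\psi+d^\top\mathcal I^{-1}U$ is not almost surely zero.

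**Part (iii).** There are constants $c_1,c_2>0$ such that, with probability tending to one, the eigenvalues of $-\mathbb P_n\partial_bU(b)$ are at least $c_1$ whenever $\|b-\hat\beta\|\le c_2$. Concavity along the ray from $\hat\beta$ through $b$ then gives
$$
\|\mathbb P_nU(b)\|\ge c_1\min(\|b-\hat\beta\|,c_2)\qquad\text{for all }b.
$$
So all $b$ satisfying (7) lie within $O_P(n^{-1/2})$ of $\beta$. Uniformly over these $b$ and over $r>0$,
$$
\mathbb P_n\psi(b,r)=(\rho-r)\,EB(\beta)+(1+r)\,O_P(n^{-1/2}).
$$
Hence $|r-\rho|\le(1+\rho+|r-\rho|)\,O_P(n^{-1/2})$ uniformly over $r\in\mathcal C_n$. Rearranging proves the claim. ∎

*Proof of Corollary 3.1.* Recall that $G_{ij}$ depends on $c$, and define
$$
\omega(s)=I\{\tau<s<C\}\,\lambda_{k-1}(s)\sum_{i<j}w_{ij}(s)R_{ij}\int_s^CG_{ij}(s)\,\mu(dc). \tag{B.2}
$$
By (3)–(5) and Tonelli's theorem,
$$
EB(\beta)=E\int\omega(s)\,ds,\qquad E\{A(\beta)+B(\beta)\}=E\int\omega(s)\,r(s)\,ds.
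$$
Therefore $E\psi(\beta,\bar\rho)=0$. The derivation of (B.1) used only this equation, $EU(\beta)=0$, $EB(\beta)>0$, Condition [1] and boundedness. It applies with $\bar\rho$ in place of $\rho$. ∎

### C Proof of Theorem 3.2

In models (2) and (10), we can write $D(t)=\xi\{\Lambda_0(t)\}$. Given the environment, $\xi$ is a time-homogeneous Markov chain that starts at the empty set and adds $i$ to $D$ at a rate $q_i(D)$. In model (2), $q_i(D)=\theta_i\exp(\gamma_1+\cdots+\gamma_{|D|})$. Let $W(D)$ be the total rate out of $D$.

**Lemma C.1.** *Let $1\le k_0\le m-1$, and suppose that $W(D)=W_{|D|}$ whenever $|D|<k_0$. Let $\xi_\epsilon$ be the chain obtained by multiplying the rates on each level $l<k_0$ by $\epsilon^{-2(k_0-l)}$. Then there is an independent random function $H_\epsilon$ such that the law of $\xi_\epsilon\circ H_\epsilon$ tends to that of $\xi$ in total variation as $\epsilon\downarrow0$. The function $H_\epsilon$ is nondecreasing and 1-Lipschitz, with $H_\epsilon(0)=0$ and $P\{H_\epsilon(u)>0\}>0$ for every $u>0$.*

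*Proof.* Put $u_0=0$ and $u_l=\epsilon^{2(k_0-l)+1}$ for $1\le l<k_0$. Let $V_0,\ldots,V_{k_0-1}$ be independent exponential variables with rates $W_0,\ldots,W_{k_0-1}$. Let $H_\epsilon$ increase at unit speed, except that it pauses for a time $V_l$ on reaching $u_l$. It has the stated properties.

The holding time of $\xi_\epsilon$ on level $l<k_0$ is $e_l=\epsilon^{2(k_0-l)}E_l/W_l$, with independent standard exponential $E_l$. For $l\ge1$, the chain enters level $l$ at a time of order $O_P(\epsilon u_l)$, while $e_l/u_l\to\infty$. So, with probability tending to one, the chain is on level $l$ at time $u_l$ for every $l<k_0$.

On that event, $\xi_\epsilon\circ H_\epsilon$ has holding times $V_l+e_l$ on these levels. Its later holding times and its sequence of states are those of $\xi_\epsilon$. Given $\xi_\epsilon$, the total variation distance between the laws of $(V_l+e_l)_l$ and $(V_l)_l$ is at most $\sum_lW_le_l$, whose mean tends to zero. Finally, $(V_l)_l$, the sequence of states and the later holding times have exactly the joint law that defines $\xi$. This is because the first $k_0$ total rates do not depend on the states visited. ∎

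*Proof of Theorem 3.2.* (i) Put $r=\exp(\gamma_1-\gamma_1')>1$. Given the environment, let $V$ be zero with probability $1/r$, and otherwise exponential with rate $S_0$. Let $Q'$ be the law of the environment with cumulative baseline hazard $\Lambda_0'=r(\Lambda_0-V)_+$.

On the time scale $\Lambda_0$, the first failure under the new parameter occurs at $V$ plus an independent exponential variable with rate $rS_0$. The Laplace transform of this sum is
$$
\Big\{\frac1r+\Big(1-\frac1r\Big)\frac{S_0}{z+S_0}\Big\}\frac{rS_0}{z+rS_0}=\frac{S_0}{z+S_0},
$$
as under the original parameter. The first subject is chosen with the same probabilities. After that failure the pause is over, and all hazards agree with the original ones because $re^{\gamma_1'}=e^{\gamma_1}$.

(ii) Almost every environment has $\Lambda_0(C)=0$ or equal scores. In the first case keep $\lambda_0$, since no failure is observed for any $\gamma$. In the remaining case, Lemma C.1 applies with $k_0=m-1$. The process $\xi_\epsilon\circ H_\epsilon\circ\Lambda_0$ follows model (2) with coefficients $\gamma_l+2\log\epsilon$ and the absolutely continuous cumulative baseline hazard $\epsilon^{-2(m-1)}H_\epsilon\circ\Lambda_0$. Averaging over the environment, by dominated convergence, proves the claim.

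(iii) Fix $n$ and a real number $b$. By (i) or (ii), the law of the whole sample is a limit in total variation of laws in the model whose $k$-th coefficient is at most $b$. Each of them gives the event $\ell_n\le b$ probability at least $1-\alpha$, and so does the limit. Now let $b\to-\infty$. This last step is the argument of Bahadur and Savage (1956). ∎

### D Proofs for Section 5

*Proof of Theorem 5.1.* In model (9), $\lambda_2(t;\tau,s)=\lambda_1(t;\tau)+\phi(t-s)$. Therefore
$$
\varphi_{ij}(s)G_{ij}(s)=\exp\Big\{-R_{ij}a(c)-R_{ij}\int_0^{c-s}(\phi-\tilde\phi)(y)\,dy\Big\}.
$$
Apply (3) and substitute $y=c-s$. This gives
$$
E\Psi_x(\beta,\tilde\phi)=\int_0^x(\phi-\tilde\phi)(y)\,K_x(y;\tilde\phi)\,dy, \tag{D.1}
$$
where
$$
K_x(y;\tilde\phi)=E\Big[I\{\tau<\infty,\ c\le C\}\sum_{i<j}R_{ij}\,(w_{ij}\varphi_{ij}G_{ij})(c-y)\Big].
$$
This function is bounded. For environments as in [2'], the event $\{\tau<\infty,\ \tau+x\le C\}$ has positive probability, and $a(s)>0$ for all $s>\tau$. Hence $K_x(y;\tilde\phi)>0$ for $0<y<x\le x_0$.

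(i) Suppose that a parameter with kernel $\tilde\phi$ gives the same law. As in Theorem 3.1, it has the same $\beta$. Applying (D.1) under that parameter gives $E\Psi_x(\beta,\tilde\phi)=0$ for all $x\le x_0$. If the kernels differ on a set of positive measure in $(0,x_0)$, take $x$ to be the right endpoint of the first interval on which $\phi-\tilde\phi$ is nonzero. Then the right side of (D.1) is nonzero, a contradiction.

(ii) By (D.1), $E\Psi_{x_0}(\beta,\tilde\eta\phi_0)=(\eta-\tilde\eta)K(\tilde\eta)$ for a positive continuous function $K$. This mean has its only zero at $\eta$, changes sign there, and has derivative $-K(\eta)\ne0$ there.

The function $\Psi_{x_0}(b,\tilde\eta\phi_0)$ and its first two derivatives are uniformly bounded for $(b,\tilde\eta)$ in compact sets. By uniform convergence, $\hat\eta$ is consistent and is an exact root with probability tending to one. Taylor expansion gives
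$$
\hat\eta-\eta=K(\eta)^{-1}\,\mathbb P_n\big\{\Psi_{x_0}(\beta,\phi)+d_1^\top\mathcal I^{-1}U(\beta)\big\}+o_P(n^{-1/2}),
$$
where $d_1=E\,\partial_\beta\Psi_{x_0}(\beta,\phi)$. The central limit theorem completes the proof. ∎

*Proof of Theorem 5.2.* Part (ii) follows from Lemma C.1, applied conditionally on the environment, with cumulative baseline hazard $H_\epsilon\circ\Lambda_0$. The properties of $H_\epsilon$ preserve Condition [3].

For part (i), condition on $X=x$ and suppress $x$. Put $W(\{1,\ldots,m\})=0$.

**Step 1: observable quantities.** For an ordered list $\pi=(i_1,\ldots,i_r)$ of distinct subjects, let $D_l=\{i_1,\ldots,i_l\}$. Given that the first $r$ failures are $\pi$ and that another failure is observed, the next subject is $i$ with probability $q_i(D_r)/W(D_r)$. The conditioning event has positive probability by [3]. So these jump probabilities are identified, and it remains to identify ratios of total rates.

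Let $b_\pi$ be the convolution on $[0,\infty)$ of the functions $u\mapsto e^{-W(D_l)u}$, $0\le l\le r$. Put
$$
g_\pi(t)=E\big[I\{C\ge t\}\,b_\pi\{\Lambda_0(t)\}\mid X=x\big].
$$
The probability that $C\ge t$ and that the list of failures by time $t$ is exactly $\pi$ equals $g_\pi(t)\prod_{l=1}^rq_{i_l}(D_{l-1})$. Dividing by the jump probabilities, we see that
$$
f_\pi(t)=g_\pi(t)\prod_{l=0}^{r-1}W(D_l)
$$
is identified.

Write the convolution as an integral over a simplex. This shows that, for $u>0$, $b_\pi(u)$ is strictly decreasing in each rate, and that
$$
e^{-u\max_DW(D)}\le r!\,u^{-r}b_\pi(u)\le1. \tag{D.2}
$$

**Step 2: ratios within a level.** Let $\sigma$ list a set $D$, and let $i,j\notin D$ be distinct. By [3] and (D.2), $g_{(\sigma,i,j)}(t)/g_{(\sigma,j,i)}(t)\to1$ as $t\downarrow0$. Consequently
$$
\lim_{t\downarrow0}\frac{f_{(\sigma,i,j)}(t)}{f_{(\sigma,j,i)}(t)}=\frac{W(D\cup\{i\})}{W(D\cup\{j\})}.
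$$
Any two sets of the same size are connected by exchanges of one element. So all ratios within each of the levels $1,\ldots,m-1$ are identified, and hence so is $k_0$. If $k_0=m-1$, the proof is complete.

**Step 3: ratios between levels.** Choose sets $D\cup\{i\}$ and $D\cup\{j\}$ on level $k_0$ with different total rates $v$ and $v'$. Rescaling the baseline hazard and all rates in opposite ways, we may take $v=1$.

Suppose that the rates on levels $k_0,\ldots,k$ are identified, where $k_0\le k\le m-2$. Extend $(\sigma,i,j)$ and $(\sigma,j,i)$ by a common continuation to lists $\pi$ and $\pi'$ of length $k+1$. They end in the same set $D^*$, and they visit the same sets except on level $k_0$. A superscript minus will denote removal of the last entry of a list.

The Laplace transform of $b_\pi$ is $\hat b_\pi(z)=\prod_{l=0}^{k+1}\{z+W(D_l)\}^{-1}$, and $\hat b_{\pi^-}(z)=\{z+W(D^*)\}\hat b_\pi(z)$. Therefore
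$$
\hat b_{\pi^-}(z)+\{v-W(D^*)\}\hat b_\pi(z)=(z+v)\,\hat b_\pi(z)=\prod_{l\ne k_0}\{z+W(D_l)\}^{-1}.
$$
The last product is the same for $\pi'$. Invert the transforms, evaluate at $\Lambda_0(t)$, multiply by $I\{C\ge t\}$ and take expectations. We obtain
$$
g_{\pi^-}-g_{\pi'^-}+v\,g_\pi-v'g_{\pi'}=W(D^*)\,(g_\pi-g_{\pi'}). \tag{D.3}
$$
By Step 1 and the induction hypothesis, the four functions in (D.3) are identified up to the common factor $\prod_{l<k_0}W(D_l)$, which cancels. Since $v\ne v'$, the difference $b_\pi(u)-b_{\pi'}(u)$ has one strict sign for all $u>0$. By [3], $g_\pi(t)\ne g_{\pi'}(t)$ for small $t$. Thus (D.3) identifies $W(D^*)$, and Step 2 gives the rest of level $k+1$. Induction on $k$ completes the proof. ∎
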